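\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\sohyltl}{\ensuremath{\mathrm{Hyper^2LTL}}}
\newcommand{\mclfp}{\mathrm{MC}_{\mathrm{lfp}}}
\newcommand{\mcfull}{\mathrm{MC}_{\mathrm{full}}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\tin}{\mathrel{\triangleright}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\word}{\mathit{word}}

\title[Growth and Decidability in Closed-World Second-order HyperLTL]{Least Fixed Points in Closed-World Second-order HyperLTL: Growth and Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Frenkel, Regaud, and Zimmermann showed that model-checking the least fixed point fragment of second-order HyperLTL is equivalent to truth in second-order arithmetic, even under closed-world semantics, where quantifiers only see the traces of the model. We ask how large a model must be to force hardness under this semantics. We measure size by the number $g(m)$ of trace prefixes of length $m$.

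Uncountably many traces are not enough. For every computable, nondecreasing, unbounded function $h$, we construct a computable, finitely branching, infinite-state system on which the fragment is decidable. It has continuum many traces and satisfies $g(m)\ge 2^{m^{1/h(m)}}$ for large $m$. On the same system, the full logic is equivalent to truth in third-order arithmetic.

In contrast, the fragment is undecidable on every set of traces with $g(m)\ge 2^{m^{1-o(1)}}$ along an infinite sequence of lengths. It is at least as hard as truth in second-order arithmetic on every closed set that has a constant fraction of all possible prefixes, and this fails for the fraction $1/h(m)$. Growth rates $2^{m^{\alpha}}$ with $0<\alpha<1$ remain open.
\end{abstract}

\maketitle

\section{Introduction}

Hyperproperties relate several executions of a system, and HyperLTL~\cite{CFK14} specifies them by quantifying over traces. Common knowledge is beyond its reach, because it refers to the closure of a trace under the indistinguishability relations of several agents. Beutner et al.~\cite{BFFM23} therefore added quantifiers over sets of traces, obtaining \sohyltl. They also singled out a fragment that suffices for their main applications. In it, every set is the least fixed point of a rule of the following kind: if the traces $\pi_1,\ldots,\pi_r$ lie in given sets and satisfy a quantifier-free formula, then add $\pi_i$.

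Frenkel, Regaud, and Zimmermann~\cite{FRZ26} proved that model-checking is equivalent to truth in third-order arithmetic for \sohyltl, and to truth in second-order arithmetic for the fragment. Both results persist under their \emph{closed-world semantics}, in which a sentence can only use the traces that the model supplies. Their lower bound for the fragment is proved on the model that supplies all traces, and they explain the difficulty by the size of that model: closed-world satisfiability, for which countable models suffice, is only $\Sigma^1_1$-complete. At the other extreme, closed-world model-checking is decidable on acyclic systems, which have finitely many traces~\cite{FFR26}.

This leads to our question: How many traces does a model need before its least fixed points become hard?

\subsection{The Growth of a Set of Traces}
For a set $T$ of traces, let $g_T(m)$ be the number of length-$m$ prefixes of traces in $T$. A finite transition system has uncountably many traces exactly when its growth is exponential. So, finite systems cannot tell us whether cardinality or growth is responsible for the lower bound. We therefore consider arbitrary sets of traces, in particular those of infinite-state systems.

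It is easy to make such a system hard, e.g., by writing an undecidable problem into its traces. Our concern is to find systems that are large and easy, and to prove lower bounds that hold for \emph{all} sufficiently large systems.

\subsection{Our Contributions}
All results are about closed-world semantics over a fixed set of traces. An \emph{order function} is a computable, nondecreasing, unbounded function $h\colon\nats\to\nats\setminus\{0\}$. It may grow very slowly.

Our main construction shows that the lower bound for the fragment does not extend to all uncountable models, and that not even undecidability does. Inside every finite transition system with uncountably many traces, and for every order function $h$, we find a computable closed set of continuum many traces on which the fragment is decidable. Its growth is eventually at least $2^{m^{1/h(m)}}$. Every fixed point over this set is reached after a bounded number of stages. Full \sohyltl\ is still equivalent to truth in third-order arithmetic on it.

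We then show that no such example has nearly exponential growth. If, for every $\varepsilon>0$, we have $g_T(m)\ge 2^{m^{1-\varepsilon}}$ for infinitely many $m$, then the fragment is undecidable on $T$. Here $T$ need not be regular, computable, or closed.

Finally, we determine which growth forces the full lower bound of~\cite{FRZ26} on closed sets. A constant fraction of all prefixes suffices, and the fraction $1/h(m)$ does not, for any order function $h$. Table~\ref{tab} summarizes the results. We do not close the gap between its first two rows.

\begin{table}[h]
\centering\small
\caption{Closed-world model-checking of the least fixed point fragment on a fixed set $T$. Here $\sigma$ is the number of letters and $h$ is any order function. The examples in rows one and three are computable and closed.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Lower bound on $g_T(m)$ & Model-checking & \\
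\midrule
$2^{m^{1/h(m)}}$ eventually, $T$ uncountable & can be decidable & Thm.~\ref{thm:example}\\
$2^{m^{1-\varepsilon}}$ infinitely often, for all $\varepsilon>0$ & is undecidable & Thm.~\ref{thm:undec}\\
$\sigma^m/h(m)$ & can reduce to first-order arithmetic & Thm.~\ref{thm:soa}\\
$\delta\sigma^m$ for some $\delta>0$, $T$ closed & is hard for second-order arithmetic & Thm.~\ref{thm:soa}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:prel} fixes definitions and lists the classical results we use. Section~\ref{sec:example} constructs the decidable system, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:related} discusses related work and the origins of our techniques, and Section~\ref{sec:conc} states open problems.

\section{Preliminaries}\label{sec:prel}

We fix a nonempty finite set $\ap$ of propositions and put $\Sigma=2^{\ap}$ and $\sigma=|\Sigma|$. Traces are elements of $\Sigma^\omega$. We write $\Delta(t,t')$ for the first position at which $t$ and $t'$ differ, with $\Delta(t,t)=\infty$. A $k$-tuple of words of equal length is identified with a single word of $k$-tuples.

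A \emph{prefix of $T\subseteq\Sigma^\omega$} is a finite prefix of a trace in $T$. The set $T$ is \emph{closed} if it contains every trace all of whose prefixes are prefixes of $T$. Closed sets are compact in the product topology. A closed set is \emph{computable} if its set of prefixes is decidable. It is then the set of traces of a computable, finitely branching transition system, whose vertices are the nonempty prefixes.

The set $\traces(\tsys)$ of traces of a finite transition system $\tsys$ is closed. The next fact is folklore.

\begin{lem}\label{lem:cycles}
If $\tsys$ is finite and $\traces(\tsys)$ is uncountable, then $u\{v_0,v_1\}^\omega\subseteq\traces(\tsys)$ for some word $u$ and distinct words $v_0,v_1$ of equal length.
\end{lem}

\begin{proof}
Take a deterministic finite automaton for the prefixes in which all states are reachable and accepting. It has uncountably many infinite runs. So, some state lies on two cycles whose labels $w,w'$ begin with different letters. Let $u$ lead to this state, and put $v_0=ww'$ and $v_1=w'w$.
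\end{proof}

\subsection{\sohyltl\ and Its Least Fixed Point Fragment}
Quantifier-free formulas are LTL formulas over atoms $\mathtt{p}_\pi$, where $\mathtt{p}\in\ap$ and $\pi$ is a trace variable. They are evaluated synchronously on the tuple of traces assigned to the variables. A \sohyltl\ sentence consists of set quantifiers $\exists X$, $\forall X$ and trace quantifiers $\exists\pi\in X$, $\forall\pi\in X$, followed by a quantifier-free formula. The variable $X_d$ denotes the model $T$, and we omit ``$\in X_d$''. Under closed-world semantics, set quantifiers range over the subsets of $T$, and the variable $X_a$ of~\cite{FRZ26} for the set of all traces is not available.

In an \emph{lfp sentence}, set quantifiers are replaced by declarations
\[
\big[\,Y:\ \pi_1\tin Y\wedge\cdots\wedge\pi_n\tin Y\ \wedge\ \forall\pi'_1\in X_1.\cdots\forall\pi'_r\in X_r.\ \psi\rightarrow\pi'_i\tin Y\,\big].
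\]
Here $\tin$ denotes membership and $\pi_1,\ldots,\pi_n$ are previously quantified. Each $X_j$ is $X_d$, $Y$, or previously declared. The \emph{step formula} $\psi$ is quantifier-free and may use the $\pi'_j$ and all previously quantified trace variables.

The variable $Y$ denotes the least set satisfying the condition in the brackets. This set is the union of the \emph{stages} $Y^0=\emptyset,Y^1,Y^2,\ldots$. The stage $Y^{\ell+1}$ consists of $Y^\ell$, the traces $\pi_1,\ldots,\pi_n$, and the traces that the rule yields when $Y$ is read as $Y^\ell$ in its premise. Up to notation, lfp sentences are the $X_a$-free sentences of $\mathrm{lfp\text{-}Hyper^2LTL_{mm}}$ from~\cite[Section~7]{FRZ26}.

\subsection{Problem Statement}
For a fixed $T\subseteq\Sigma^\omega$, let $\mclfp(T)$ be the set of lfp sentences that hold in $T$. Let $\mcfull(T)$ be the set of \sohyltl\ sentences that hold in $T$ under closed-world semantics.

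\subsection{Arithmetic}
First-order arithmetic quantifies over the elements of $(\nats,+,\cdot,<)$. Second-order arithmetic also quantifies over sets of numbers, and third-order arithmetic also over sets of such sets. By Tarski's theorem, truth at one order is not Turing reducible to truth at a lower order.

Let $\Add=\{\{a,b,a+b\}\mid 1\le a<b\}$. This is the least family of sets that contains $\{1,2,3\}$ and is closed under the two \emph{moves} that send $\{a,b,c\}$, with $a<b<c$, to $\{a,b+1,c+1\}$ and to $\{a+1,b+1,c+2\}$. The following is standard.

\begin{lem}\label{lem:add}
Addition and multiplication are definable from $<$, $\in$, and a predicate for $\Add$, using quantifiers over numbers and sets of numbers.
\end{lem}

\begin{proof}
The predicate gives the sums of distinct positive numbers, and $a+a$ is the predecessor of $a+(a+1)$. A number $a$ divides $b$ if and only if $b$ lies in every set that contains $0$ and is closed under adding $a$. The least common multiple of $a$ and $a+1$ is $a^2+a$, which defines squaring. Finally, $(a+b)^2=a^2+2ab+b^2$ determines $ab$.
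\end{proof}

\subsection{Logic on Words}
First-order formulas on words use the order on positions and a predicate for each letter. We write $w\equiv_q w'$ if $w$ and $w'$ satisfy the same first-order sentences of quantifier rank at most $q$. A finite semigroup is \emph{aperiodic} if each element $a$ satisfies $a^n=a^{n+1}$ for some $n$. This idempotent power is written $a^\omega$. We use four classical results.

\begin{enumerate}
\item[(F1)] Over infinite words, LTL formulas and first-order sentences can be effectively translated into each other~\cite{Kam68,DG08}.
\item[(F2)] For a finite alphabet $A$, the quotient $A^*/{\equiv_q}$ is a finite aperiodic monoid, and a bound on its size is computable. If $w_i\equiv_q w'_i$ for nonempty finite words $w_i,w_i'$, then $w_0w_1\cdots\equiv_q w'_0w'_1\cdots$ (see~\cite{DG08,PP04}).
\item[(F3)] The $\omega$-regular relations are effectively closed under Boolean operations and projection, and their emptiness is decidable~\cite{Buc62}.
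\item[(F4)] In every infinite sequence of finite words over a finite alphabet, some word is a subsequence of a later one~\cite{Hig52}.
\end{enumerate}

\section{An Uncountable System with Decidable Model-Checking}\label{sec:example}

\begin{thm}\label{thm:example}
Let $\tsys$ be a finite transition system with uncountably many traces, and let $h$ be an order function. There is a computable closed set $T\subseteq\traces(\tsys)$ with the following properties.
\begin{enumerate}
\item $T$ has continuum many traces, and $g_T(m)\ge 2^{m^{1/h(m)}}$ for all large $m$.
\item $\mclfp(T)$ is decidable. Moreover, from an lfp sentence one can compute a number of stages after which all its fixed points over $T$ are reached, whatever the values of the trace variables.
\item $\mcfull(T)$ is polynomial-time equivalent to truth in third-order arithmetic.
\end{enumerate}
\end{thm}

The set $T$ has one trace for each sequence $x$ of bits. This trace lists the bits of $x$ according to a fixed schedule with many repetitions. A tuple of such sequences is a sequence of columns of bits. We choose the schedule so that a quantifier-free formula learns only finitely many initial columns and the order in which the distinct columns first appear. So, a step formula cannot notice if we insert copies of earlier columns, and a well-quasi-order argument bounds the number of stages.

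The main work is to hide the repeated columns with a \emph{short} schedule, since its length determines the growth.

\subsection{Short Words That Hide Repetitions}
For a sequence $\bar a=(a_1,\ldots,a_n)$ in a finite aperiodic semigroup, with $n\ge1$, let $\langle\bar a\rangle$ be the subsemigroup it generates. For idempotents, $e\le f$ means $ef=fe=e$. This relation is transitive. We first select an idempotent that does not depend on repetitions in $\bar a$.

\begin{lem}\label{lem:idem}
One can assign to each such $\bar a$ an idempotent $e(\bar a)\in\langle\bar a\rangle$ so that:
\begin{enumerate}
\item[(E1)] $e(\bar a)\,b\,e(\bar a)=e(\bar a)$ for all $b\in\langle\bar a\rangle$.
\item[(E2)] $e(\bar a)\le e(a_1,\ldots,a_j)$ for $1\le j\le n$, with equality if $\langle a_1,\ldots,a_j\rangle=\langle\bar a\rangle$.
\item[(E3)] Deleting an entry of $\bar a$ that equals an earlier entry does not change $e(\bar a)$.
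\end{enumerate}
\end{lem}

\begin{proof}
We use induction on the size of $S=\langle\bar a\rangle$. If $|S|=1$, then $e(\bar a)$ is the only element. Otherwise, let $i$ be least with $\langle a_1,\ldots,a_i\rangle=S$, and put
\[
e'=e(a_1,\ldots,a_{i-1})\qquad\text{and}\qquad f=(e'a_ie')^\omega,
\]
where $e'$ is omitted if $i=1$.

We claim that the subsemigroup $fSf$ is smaller than $S$. If not, then $f$ is an identity of $S$. Then $bc=f$ implies $b=c=f$ for $b,c\in S$, because $f=b^kc^k=b^{k+1}c^k=b$ for large $k$. Hence $a_i=f$, and $e'=f$ if $i>1$. By (E1) for $e'$, we get $a_j=e'a_je'=f$ for all $j<i$. Thus $S=\{f\}$, a contradiction.

List the nonempty words over variables $y_1,\ldots,y_i$ by length, and lexicographically within each length. Evaluate them at $y_j=a_j$, and let $b_1,\ldots,b_{|S|}$ be the elements of $S$ in order of first appearance. Define
\begin{equation}\label{eq:e}
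e(\bar a)=e(fb_1f,\ldots,fb_{|S|}f).
\end{equation}
The sequence on the right generates $fSf$, so the induction hypothesis applies to it. Write $e$ for $e(\bar a)$. Since $e\in fSf$, we have $e\le f$.

For (E1), we have $ebe=e(fbf)e=e$ by induction. For (E2) with $j\ge i$, observe that the definition only uses $a_1,\ldots,a_i$. For $j<i$, we have $e\le f\le e'\le e(a_1,\ldots,a_j)$.

For (E3), let $a_j$ equal an earlier entry. Then $j\ne i$, and the case $j>i$ is clear. If $j<i$, then $e'$ is unchanged by induction, and hence so is $f$. The first word with a given value never contains $y_j$, since $y_j$ can be replaced by an earlier variable. So, the list $b_1,\ldots,b_{|S|}$ is unchanged as well.
\end{proof}

The definition of $e(\bar a)$ uses the index $i$, which depends on $\bar a$. The schedule, however, must be fixed in advance. The next lemma computes $e(\bar a)$ by a single word of polynomial length.

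\begin{lem}\label{lem:words}
For all $d,n\ge1$ one can compute a word $Z_d(y_1,\ldots,y_n)$ over the variables $y_1,\ldots,y_n$, containing each of them, such that:
\begin{enumerate}
\item Its length is at most $z_d(n)$, where $z_1\le z_2\le\cdots$ is a computable sequence of polynomials with coefficients in $\nats$.
\item $Z_d(\bar a)=e(\bar a)$ whenever $\langle\bar a\rangle$ is aperiodic and has at most $d$ elements.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z_1=y_1\cdots y_n$. For $d\ge2$ and $1\le j\le n$, let $w_1,\ldots,w_r$ be the nonempty words of length at most $d$ over $y_1,\ldots,y_j$, listed as in the previous proof. Put
\begin{align*}
G_j&=Z_{d-1}(y_1,\ldots,y_{j-1})\quad(\text{empty if }j=1),\\
F_j&=(G_j\,y_j\,G_j)^d,\\
B_j&=Z_{d-1}(F_jw_1F_j,\ldots,F_jw_rF_j),
\end{align*}
and define
\[
Z_d(y_1,\ldots,y_n)=B_1B_2\cdots B_n\,B_n\cdots B_2B_1 .
\]
The variable $y_j$ occurs in $B_j$. As $r\le dn^d$, the first claim holds with $z_1(n)=n$ and
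\[
z_d(n)=2n\cdot z_{d-1}(dn^d)\cdot\big(2d(2z_{d-1}(n)+1)+d\big).
\]

We prove the second claim by induction on $d$. It is trivial if $S=\langle\bar a\rangle$ has one element. Otherwise, write $S_j=\langle a_1,\ldots,a_j\rangle$, $S_0=\emptyset$, and $e_j=e(a_1,\ldots,a_j)$. Let $i$ be least with $S_i=S$. We show that $B_j$ evaluates to $e_j$ for all $j\le i$.

Since $|S_{j-1}|\le d-1$, the word $G_j$ evaluates to $e_{j-1}$ if $j>1$. Since $|S|\le d$, the word $F_j$ evaluates to $f_j=(e_{j-1}a_je_{j-1})^\omega$, with $e_0$ omitted. There are three cases.
\begin{itemize}
\item If $|S_j|=1$, then every nonempty word over $y_1,\ldots,y_j$ evaluates to $e_j$.
\item If $S_j=S_{j-1}$, then $f_j=e_{j-1}=e_j$ by (E1) and (E2). By (E1), every $F_jw_lF_j$ evaluates to $e_j$, and hence so does $B_j$.
\item Otherwise, $e_j$ is defined by~\eqref{eq:e} with $f=f_j$, and $|f_jS_jf_j|<|S_j|\le d$. Every element of $S_j$ is a product of at most $d$ generators. So, the values of the words $F_jw_lF_j$ form the sequence in~\eqref{eq:e}, with repetitions of earlier entries inserted. The induction hypothesis and (E3) show that $B_j$ evaluates to $e_j$.
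\end{itemize}
By (E2), both $B_1\cdots B_i$ and $B_i\cdots B_1$ evaluate to $e_i=e(\bar a)$. The part of $Z_d$ between them is empty or evaluates to some element of $S$. By idempotence and (E1), $Z_d$ evaluates to $e(\bar a)$.
\end{proof}

\subsection{The System}
Take $u,v_0,v_1$ from Lemma~\ref{lem:cycles}. Choose a computable nondecreasing sequence of integers $k_1,k_2,\ldots$ with
\[
|u|+|v_0|\,(n+1)\,z_d(n+1)\le n^{k_d}\qquad\text{for all }n\ge2 .
\]
Let $d(n)$ be the largest $d\le n$ with $k_d\le h(n-1)$, or $1$ if there is none. Then $d(n)$ is computable, nondecreasing, and unbounded.

In the rest of this section, sequences of bits or columns are indexed from $1$. For $x\in\{0,1\}^\omega$, put
\[
\tau(x)=u\cdot\prod_{n\ge1}Z_{d(n)}\big(v_{x(1)},\ldots,v_{x(n)}\big),
\qquad\text{and let}\qquad T=\{\tau(x)\mid x\in\{0,1\}^\omega\}.
\]
We call the $n$-th factor of the product \emph{block $n$}. Clearly, $T\subseteq\traces(\tsys)$.

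\begin{proof}[Proof of Theorem~\ref{thm:example}(1)]
Let $L(n)$ be the total length of $u$ and the first $n$ blocks. The prefix of $\tau(x)$ of length $L(n)$ determines $x(1),\ldots,x(n)$ and is computable from these bits. So, $\tau$ is injective and continuous, $T$ is closed and computable, and $g_T(L(n))=2^n$.

Let $m$ be large, and take $n$ with $L(n)\le m<L(n+1)$. Then $n\le m$ and
\[
m<n^{k_{d(n+1)}}\le n^{h(n)}\le n^{h(m)} .
\]
Hence $g_T(m)\ge2^n\ge2^{m^{1/h(m)}}$.
\end{proof}

We identify a tuple $(x_1,\ldots,x_k)$ of bit sequences with its sequence $c\in(\{0,1\}^k)^\omega$ of columns, and write $\tau(c)$ for $(\tau(x_1),\ldots,\tau(x_k))$. The \emph{$N$-signature} of $c$ consists of the word $c(1)\cdots c(N)$ and the list of all distinct columns of $c$ in order of first occurrence.

\begin{lem}\label{lem:sig}
From a quantifier-free formula $\psi$ one can compute an $N$ such that the truth of $\psi$ on $\tau(c)$ depends only on the $N$-signature of $c$. The relation $\{c\mid\tau(c)\models\psi\}$ is effectively $\omega$-regular.
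\end{lem}

\begin{proof}
Let $\psi$ have $k$ variables. By (F1), it is equivalent to a first-order sentence of some rank $q$. Compute a bound $D$ on the size of $M=(\Sigma^k)^*/{\equiv_q}$ and an $N$ with $d(N)\ge D$.

For a column $\beta=(\beta_1,\ldots,\beta_k)$, let $v_\beta$ be the word $(v_{\beta_1},\ldots,v_{\beta_k})$ over $\Sigma^k$. Let $a_n\in M$ be the class of $v_{c(n)}$. By Lemma~\ref{lem:words}, block $n$ of $\tau(c)$ has the class $e_n=e(a_1,\ldots,a_n)$ for all $n\ge N$.

Let $\beta^1,\ldots,\beta^r$ be the distinct columns of $c$ in order of first occurrence. Put $w=Z_D(v_{\beta^1},\ldots,v_{\beta^r})$, and let $e$ be the class of $w$. By Lemma~\ref{lem:words} and (E3), $e_n=e$ as soon as all columns have occurred. By (E2), $e_Ne_{N+1}\cdots e_n=e_n$. Thus (F2) yields $\tau(c)\equiv_q p\,w^\omega$, where $p$ is the part of $\tau(c)$ before block $N$.

Both $p$ and $w$ are computable from the $N$-signature, and one can decide whether $p\,w^\omega$ satisfies $\psi$. There are finitely many $N$-signatures, and the sequences with a given one form an effectively $\omega$-regular set.
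\end{proof}

\subsection{The Least Fixed Point Fragment}
Call a surjection $\rho$ from the positive integers onto themselves \emph{$N$-rigid} if $\rho(n)=n$ for $n\le N$ and $\min\rho^{-1}(1)<\min\rho^{-1}(2)<\cdots$. Then $c\circ\rho$ arises from $c$ by inserting, after position $N$, copies of columns that have already occurred. In particular, $c$ and $c\circ\rho$ have the same $N$-signature, for tuples $c$ of any arity.

\begin{lem}\label{lem:wqo}
Let $c_0,c_1,\ldots$ be infinite words over a finite alphabet, and let $N\in\nats$. There are $i<j$ and an $N$-rigid $\rho$ with $c_j=c_i\circ\rho$.
\end{lem}

\begin{proof}
Annotate each word by putting $\hat c_i(n)=(c_i(n),\{c_i(1),\ldots,c_i(n-1)\})$. Write $\hat c_i=p_iq_ir_i$, where $|p_i|=N$, the word $q_i$ is finite, and every letter of $r_i$ occurs infinitely often in $r_i$. After passing to a subsequence, all $p_i$ are equal and all $r_i$ have the same set of letters. Then each $r_i$ is a subsequence of each $r_j$. By (F4), there are $i<j$ such that $q_i$ is a subsequence of $q_j$. So, there is a strictly increasing map $\eta$ that fixes $1,\ldots,N$ and satisfies $\hat c_j(\eta(n))=\hat c_i(n)$ for all $n$.

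Put $\rho(\eta(n))=n$. For $m$ outside the range of $\eta$, let $n$ be least with $\eta(n)>m$. The letter $c_j(m)$ occurs in $c_j$ before position $\eta(n)$. As the annotations agree, it equals $c_i(n')$ for some $n'<n$. Put $\rho(m)=n'$, and note that $\eta(n')<m$. Thus $\min\rho^{-1}(n)=\eta(n)$ for all $n$, and $c_j=c_i\circ\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}(2)]
Let $\varphi$ be an lfp sentence that declares $Y_1,\ldots,Y_r$, in this order, and binds no variable twice. Choose $N$ so that Lemma~\ref{lem:sig} holds for all step formulas of $\varphi$.

Let $R_j^\ell$ be the set of tuples $(\bar x,y)$ of bit sequences such that $\tau(y)$ lies in the stage $Y_j^\ell$. Here the trace variables quantified before $Y_j$ have the values $\tau(\bar x)$, and $Y_1,\ldots,Y_{j-1}$ denote the resulting fixed points. We allow all $\bar x$, whether or not they respect the ranges of the quantifiers. Let $R_j=\bigcup_\ell R_j^\ell$.

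\emph{Each $R_j^\ell$ is closed under $c\mapsto c\circ\rho$ for all $N$-rigid $\rho$.} We use induction on $j$ and then on $\ell$. A tuple $(\bar x,y)$ can lie in $R_j^{\ell+1}$ for three reasons:
\begin{itemize}
\item It lies in $R_j^\ell$.
\item The sequence $y$ equals one of the components of $\bar x$ that the declaration puts into $Y_j$.
\item There is a tuple $\bar y$ of witnesses, with $y$ as its designated component, such that $\tau(\bar x,\bar y)$ satisfies the step formula. Each witness is either unrestricted or required to lie, together with an initial part of $\bar x$, in $R_j^\ell$ or in some $R_{j'}$ with $j'<j$.
\end{itemize}
Compose all sequences involved with $\rho$. Equalities are preserved, and memberships are preserved by induction. The step formula is preserved because the $N$-signature of $(\bar x,\bar y)$ is.

\emph{For each $j$ there is an $\ell$ with $R_j^{\ell+1}=R_j^\ell$.} Otherwise, pick $c_\ell\in R_j^{\ell+1}\setminus R_j^\ell$ for every $\ell$. Lemma~\ref{lem:wqo} gives $\ell<\ell'$ and an $N$-rigid $\rho$ with $c_{\ell'}=c_\ell\circ\rho$. Then $c_{\ell'}\in R_j^{\ell+1}\subseteq R_j^{\ell'}$, a contradiction. For such an $\ell$, the iteration has stopped for all $\bar x$ at once, so $R_j=R_j^\ell$.

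It remains to make this effective. By Lemma~\ref{lem:sig} and (F3), an automaton for $R_j^{\ell+1}$ can be computed from automata for $R_j^\ell$ and $R_1,\ldots,R_{j-1}$. For $j=1,\ldots,r$ in turn, compute these automata until two consecutive ones are equivalent. This yields the bound on the stages and automata for all $R_j$. Now read the trace quantifiers of $\varphi$ as quantifiers over $\{0,1\}^\omega$, restricted by the relations $R_j$. Lemma~\ref{lem:sig} and (F3) decide the resulting statement.
\end{proof}

\subsection{The Full Logic}
The order on the bits is still definable in $T$, and unrestricted set quantifiers can exploit it.

\begin{proof}[Proof of Theorem~\ref{thm:example}(3)]
Frenkel et al.~\cite[Sections~2 and~4]{FRZ26} translate closed-world \sohyltl\ into third-order arithmetic in polynomial time, with a free variable for the model. Since $T$ is closed and computable, it is definable in arithmetic. This gives the upper bound.

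For the lower bound, regard bit sequences as sets of positive integers. Order $\Sigma$ so that $v_0$ is lexicographically smaller than $v_1$. Then $o=\tau(\emptyset)$ is definable as the lexicographically least trace of $T$. We have $x\subseteq y$ if and only if $\tau(y)$ differs from $o$ wherever $\tau(x)$ does. This also defines the singletons. Further, $i<j$ if and only if $\Delta(\tau(\{i\}),o)<\Delta(\tau(\{j\}),o)$.

So, the singletons form a definable copy of $(\nats,<)$. Trace quantifiers range over all its subsets, and set quantifiers over all sets of subsets. The family $\Add$ is definable as the least family that contains $\{1,2,3\}$ and is closed under the moves. Lemma~\ref{lem:add} now translates third-order arithmetic in polynomial time.

To obtain prenex form, we need the ranges of trace quantifiers to be nonempty. We therefore represent each subset of $T$ as the intersection of two nonempty subsets. The prefixes $\exists X.\,\exists\pi\in X$ and $\forall X.\,\forall\pi\in X$, with a fresh $\pi$, quantify over exactly the nonempty sets.
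\end{proof}

\section{Lower Bounds from Growth}\label{sec:lower}

The schedule of Section~\ref{sec:example} needs superpolynomially many positions for $n$ bits. We now show that no construction of any kind gets by with $n^{1+o(1)}$ positions.

\begin{thm}\label{thm:undec}
Let $T\subseteq\Sigma^\omega$. Suppose that, for every $\varepsilon>0$, there are infinitely many $m$ with $g_T(m)\ge2^{m^{1-\varepsilon}}$. Then $\mclfp(T)$ is $\Sigma^0_1$-hard. The reduction does not depend on $T$. Its sentences have one declaration, and all trace quantifiers outside that declaration are existential.
\end{thm}

\subsection{Products}
An \emph{$s$-product in $T$} is a sequence $U_1,\ldots,U_s$ such that each $U_i$ consists of two distinct words of equal length and every word of $U_1U_2\cdots U_s$ is a prefix of $T$. Its \emph{length} is the common length of these prefixes. An \emph{$\omega$-product in $T$} is an infinite sequence of such pairs with $U_1U_2\cdots\subseteq T$.

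\begin{lem}\label{lem:products}
For every $s\ge1$ there is a constant $C_s\ge0$, depending only on $s$ and $\sigma$, with the following property. If $m\ge1$ and $T\subseteq\Sigma^\omega$ has no $s$-product of length at most $m$, then $g_T(m)\le2^{C_sm^{1-1/s}}$.
\end{lem}

\begin{proof}
For $s=1$ we have $g_T(m)\le1$. Assume the claim for $s$, and let $T$ have no $(s+1)$-product of length at most $m$. Put
\[
b=\lceil m^{s/(s+1)}\rceil,\qquad r=\lfloor m/b\rfloor,\qquad D=2^{C_sb^{1-1/s}} .
\]
Fix $j<r$. Call a prefix $w$ of $T$ of length $jb$ \emph{rich} if $\{t\mid wt\in T\}$ has an $s$-product of length at most $b$.

Two distinct rich prefixes $w,w'$ of length $jb$ cannot share such a product, since putting $\{w,w'\}$ in front of it would give an $(s+1)$-product in $T$ of length at most $m$. A product of length at most $b$ is described by two words of equal length and a set of cut positions. Hence, there are at most $(b+1)\sigma^{2b}2^b\le\sigma^{4b}$ rich prefixes of length $jb$.

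A rich prefix has at most $\sigma^b$ extensions by $b$ letters. By induction, any other prefix has at most $D$. Thus
\[
g_T((j+1)b)\le D\,g_T(jb)+\sigma^{5b}.
\]
It follows that $g_T(m)\le\sigma^bg_T(rb)\le(r+1)\sigma^{6b}D^r$. The binary logarithm of this bound is at most
\[
\log_2(r+1)+6b\log_2\sigma+C_s\,m\,b^{-1/s}=O\big(m^{1-1/(s+1)}\big).\qedhere
\]
\end{proof}

The factors of a product have unknown lengths and contents. Nevertheless, four traces suffice to turn a product into a tape.

Fix traces $t_0,t_1,t_2,t_3$. A position $p<\Delta(t_0,t_3)$ has \emph{color $1$} if $t_1(p)\ne t_0(p)$, and \emph{color $2$} if $t_1(p)=t_0(p)\ne t_2(p)$. All other positions are uncolored. A \emph{cell} is a colored position such that the preceding colored position, if there is one, has the other color. For a trace $t$, let $\word(t)$ be the finite or infinite binary word with one letter per cell. The letter is $1$ if $t$ differs from $t_0$ at that cell, and $0$ otherwise.

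\begin{lem}\label{lem:tape}\hfill
\begin{enumerate}
\item Every first-order property of a tuple $(\word(t'_1),\ldots,\word(t'_k))$ can be effectively expressed by a quantifier-free formula in $t_0,\ldots,t_3,t'_1,\ldots,t'_k$.
\item If $T$ has an $(s+1)$-product, then some $t_0,\ldots,t_3\in T$ satisfy $\word(T)=\{0,1\}^s$.
\item If $T$ has an $\omega$-product, then some $t_0,\ldots,t_3\in T$ satisfy $\word(T)=\{0,1\}^\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Being a cell is first-order definable. Relativize the property to the cells and apply (F1).

(2) Write $U_i=\{u_i,u'_i\}$. For $I\subseteq\{1,\ldots,s+1\}$, choose $t_I\in T$ with a prefix in $U_1\cdots U_{s+1}$ that uses $u'_i$ exactly for $i\in I$. Let $t_0=t_\emptyset$ and $t_3=t_{\{s+1\}}$. Let $t_1$ and $t_2$ be the traces for the odd and for the even numbers up to $s$, respectively.

The colored positions are those in the first $s$ factors at which $u_i$ and $u'_i$ differ, and the color alternates from one factor to the next. So, the cells are the first such positions of these $s$ factors. Hence $\word(t_I)$ is the characteristic word of $I\cap\{1,\ldots,s\}$.

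(3) Argue in the same way with all odd and all even numbers, and take $t_3=t_0$.
\end{proof}

\subsection{Undecidability}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Lemma~\ref{lem:products}, $T$ has an $s$-product for every $s$.

Let $\mathcal M$ be a deterministic one-tape Turing machine. Write its configurations as words over $\{1,\ldots,\gamma\}$ in the usual way, padded with blanks. Encode the symbol $j$ by $11\,0^j\,1\,0^{\gamma+1-j}$. The factor $11$ marks exactly the beginnings of symbols. So, the following properties of binary words of equal length are effectively first-order definable:
\begin{itemize}
\item $\mathit{init}(w)$: the word $w$ encodes the initial configuration on a blank tape.
\item $\mathit{halt}(w)$: the word $w$ encodes a halting configuration.
\item $\mathit{step}(w,w')$: the word $w$ encodes a configuration, and $w'$ encodes its successor.
\end{itemize}
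Use Lemma~\ref{lem:tape}(1) to turn them into quantifier-free formulas with parameters $\pi_0,\ldots,\pi_3$, and consider
\begin{multline*}
\exists\pi_0\cdots\exists\pi_4.\ \big[\,Y:\ \pi_4\tin Y\wedge\forall\pi\in Y.\ \forall\pi'.\ \mathit{step}(\pi,\pi')\rightarrow\pi'\tin Y\,\big].\\
\exists\pi_5\in Y.\ \pi_0\ne\pi_3\wedge\mathit{init}(\pi_4)\wedge\mathit{halt}(\pi_5).
\end{multline*}

Suppose that this sentence holds. As $\pi_0\ne\pi_3$, there are finitely many cells. By induction on the stages, every trace in $Y$ encodes a reachable configuration. So, $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts, and encode the configurations of its run by words of a common length $s$. Choose $\pi_0,\ldots,\pi_3$ by Lemma~\ref{lem:tape}(2), whose proof gives $\pi_0\neq\pi_3$. Each configuration of the run is then encoded by a trace of $T$. Let $\pi_4$ encode the first one. All these traces enter $Y$, so the sentence holds.
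\end{proof}

\subsection{Second-order Arithmetic}

\begin{thm}\label{thm:soa}\hfill
\begin{enumerate}
\item Let $T$ be closed, with $g_T(m)\ge\delta\sigma^m$ for some $\delta>0$ and all $m$. Then truth in second-order arithmetic reduces to $\mclfp(T)$ in polynomial time.
\item For every order function $h$ there is a countable, computable, closed set $T$ with $g_T(m)\ge\sigma^m/h(m)$ for all $m$ such that $\mclfp(T)$ reduces to truth in first-order arithmetic.
\end{enumerate}
\end{thm}

The first part rests on the following lemma. As in~\cite[Section~7.3]{FRZ26}, a sentence demands the finite sets of numbers, and closedness supplies the infinite ones.

\begin{lem}\label{lem:omega}
If $T$ is closed and has an $\omega$-product, then truth in second-order arithmetic reduces to $\mclfp(T)$ in polynomial time.
\end{lem}

\begin{proof}
Given parameters $\pi_0,\ldots,\pi_3$, regard $\word(t)$ as a set of natural numbers. By Lemma~\ref{lem:tape}(1), there is a HyperLTL formula $\mathit{all}$ with the following meaning: there are infinitely many cells, $\word(T)$ contains $\{0\}$, it contains $\{n+1\}$ whenever it contains $\{n\}$, and it is closed under binary unions.

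If $\mathit{all}$ holds, then $\word(T)$ contains every finite set. It is also a continuous image of a compact set, so it contains every subset of $\nats$. By Lemma~\ref{lem:tape}(3), some parameters satisfy $\mathit{all}$.

Let the quantifier-free formula $\mathit{move}(\pi,\pi')$ state that $\word(\pi')$ arises from $\word(\pi)$ by one of the two moves that generate $\Add$. Map a sentence $\theta$ of second-order arithmetic to
\begin{multline*}
\exists\pi_0\cdots\exists\pi_4.\ \big[\,Y:\ \pi_4\tin Y\wedge\forall\pi\in Y.\ \forall\pi'.\ \mathit{move}(\pi,\pi')\rightarrow\pi'\tin Y\,\big].\\
\mathit{all}\wedge\word(\pi_4)=\{1,2,3\}\wedge\theta^*.
\end{multline*}
Here $\theta^*$ represents sets by traces and numbers by singletons. It expresses addition and multiplication by Lemma~\ref{lem:add}, with $Y$ in place of $\Add$. It uses only a fixed list of quantifier-free formulas, up to renaming, so it is computable in polynomial time. Its quantifiers can be moved to the front, since $X_d$ and $Y$ are nonempty.

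Whenever the first two conjuncts hold, $Y$ consists of exactly the traces $t\in T$ with $\word(t)\in\Add$. In that case, $\theta^*$ holds if and only if $\theta$ is true. Some choice of $\pi_0,\ldots,\pi_4$ satisfies these two conjuncts, which proves the reduction correct.
\end{proof}

By Lemma~\ref{lem:cycles}, this applies to $\traces(\tsys)$ for every $\tsys$ in Theorem~\ref{thm:example}. So, passing from $\traces(\tsys)$ to the subset constructed there turns a problem as hard as second-order arithmetic into a decidable one.

\begin{proof}[Proof of Theorem~\ref{thm:soa}]
(1) Let $\mu$ be the uniform product measure on $\Sigma^\omega$. As $T$ is closed, $\mu(T)=\lim_m g_T(m)/\sigma^m>0$. We find an $\omega$-product by a standard argument.

Fix $\mathtt{p}\in\ap$, and let $\phi_j$ flip the value of $\mathtt{p}$ at position $j$. These maps commute and preserve $\mu$. A measurable set $K$ can be approximated by sets that depend on finitely many positions. Hence $\mu(K\cap\phi_j(K))$ tends to $\mu(K)$ as $j\to\infty$. Starting from $K_0=T$, we can therefore choose $j_0<j_1<\cdots$ so that each $K_{i+1}=K_i\cap\phi_{j_i}(K_i)$ has positive measure.

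The set $K_{i+1}$ is compact and invariant under $\phi_{j_0},\ldots,\phi_{j_i}$. So, $\bigcap_iK_i$ is nonempty, closed, and invariant under all $\phi_{j_i}$. Pick a trace $t$ in it. Flipping $\mathtt{p}$ in $t$ at any subset of $\{j_0,j_1,\ldots\}$ yields a trace of $T$. Cutting $t$ after each $j_i$ thus gives an $\omega$-product, and Lemma~\ref{lem:omega} applies.

(2) Choose a computable sequence $0=m_0<m_1<\cdots$ with $h(m_a)\ge\sigma^a$. Let $T$ contain $\emptyset^\omega$ and, for each $a$, all traces whose first nonempty letter is at position $a$ and whose letters from position $m_{a+1}$ on are empty. This set is countable, closed, and computable. If $m_a\le m<m_{a+1}$, then every word of length $m$ that starts with $\emptyset^a$ is a prefix of $T$. So, $g_T(m)\ge\sigma^{m-a}\ge\sigma^m/h(m)$.

All traces of $T$ are eventually empty. They can thus be coded by a decidable set of numbers, and quantifier-free formulas are decidable on the codes. Membership in the fixed points is then recursively enumerable, uniformly in the parameters. Hence, lfp sentences translate effectively into first-order arithmetic.
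\end{proof}

\section{Related Work}\label{sec:related}

The logic and its fixed point fragment are due to Beutner et al.~\cite{BFFM23}. Closed-world semantics and the exact complexity bounds are due to Frenkel, Regaud, and Zimmermann~\cite{FRZ26}, whose work is the closest to ours. Finkbeiner, Frenkel, and Rohde~\cite{FFR26} determine the complexity of closed-world model-checking on tree-shaped and acyclic systems. We know of no earlier uncountable set of traces on which the fragment was shown to be decidable, and of no lower bound for it that assumes only growth.

For other hyperlogics, Pommellet and Touili~\cite{PT18} show that HyperLTL model-checking of pushdown systems is undecidable. Regaud and Zimmermann~\cite{RZ26} reduce second-order arithmetic to model-checking asynchronous HyperLTL on a fixed finite system. Mittal~\cite{Mit26} shows that HyperLTL satisfiability over closed sets is equivalent to second-order arithmetic, already at temporal depth one. These reductions choose or axiomatize their models, whereas Theorem~\ref{thm:undec} has to work on a model that it does not control.

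Several of our techniques have classical origins. The Graham--Rothschild theorem~\cite{GR71} makes a coloring of tuples depend only on the order of first occurrences of columns, after coordinates are suitably repeated. Lemma~\ref{lem:words} achieves this for aperiodic colorings with words of polynomial length. Words that evaluate into the minimal ideal of a finite semigroup appear in~\cite{RZ00,AV03}. The induction from $S$ to $fSf$ is in the spirit of the local divisor technique~\cite{DK16}.

Lemma~\ref{lem:wqo} adapts to infinite words a refinement of Higman's order used by Aichinger, Mayr, and McKenzie~\cite{AMM14} and by Sam and Snowden~\cite{SS17}. Terminating a fixed point iteration by a well-quasi-order is familiar from Datalog with gap-order constraints~\cite{Rev93} and from well-structured transition systems~\cite{FS01}. The pigeonhole step in Lemma~\ref{lem:products} follows the pattern of Erd\H{o}s's bound for complete multipartite hypergraphs~\cite{Erd64}.

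\section{Conclusion}\label{sec:conc}

Under closed-world semantics, the cardinality of a model does not explain the difficulty of its least fixed points. There are computable systems with continuum many traces and growth at least $2^{m^{1/h(m)}}$, for any order function $h$, on which the fragment is decidable. Growth does force hardness. The rate $2^{m^{1-o(1)}}$ forces undecidability, and on closed sets a constant fraction of all prefixes forces the full lower bound of~\cite{FRZ26}.

Three questions remain open. First, is the fragment decidable on some set with growth at least $2^{m^\alpha}$, for a constant $\alpha>0$? Second, what is the complexity of the decidable problems in Theorem~\ref{thm:example}? We have not bounded the running time of our algorithm. Third, is the fragment as hard as second-order arithmetic on every closed set of positive Hausdorff dimension? The set in Theorem~\ref{thm:soa}(2) is countable, so it does not rule this out.

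\begin{thebibliography}{BFFM23}

\bibitem[AMM14]{AMM14} E.~Aichinger, P.~Mayr, and R.~McKenzie. On the number of finite algebraic structures. \emph{J. Eur. Math. Soc.} 16, 2014.

\bibitem[AV03]{AV03} J.~Almeida and M.~V. Volkov. Profinite identities for finite semigroups whose subgroups belong to a given pseudovariety. \emph{J. Algebra Appl.} 2, 2003.

\bibitem[BFFM23]{BFFM23} R.~Beutner, B.~Finkbeiner, H.~Frenkel, and N.~Metzger. Second-order hyperproperties. In \emph{CAV}, 2023. arXiv:2305.17935.

\bibitem[B\"uc62]{Buc62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

\bibitem[CFK$^+$14]{CFK14} M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez. Temporal logics for hyperproperties. In \emph{POST}, 2014.

\bibitem[DG08]{DG08} V.~Diekert and P.~Gastin. First-order definable languages. In \emph{Logic and Automata: History and Perspectives}. Amsterdam University Press, 2008.

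\bibitem[DK16]{DK16} V.~Diekert and M.~Kufleitner. A survey on the local divisor technique. \emph{Theor. Comput. Sci.} 610, 2016.

\bibitem[Erd64]{Erd64} P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2, 1964.

\bibitem[FFR26]{FFR26} B.~Finkbeiner, H.~Frenkel, and T.~Rohde. Complexity of model checking second-order hyperproperties on finite structures. In \emph{FoSSaCS}, 2026. arXiv:2601.12361.

\bibitem[FRZ26]{FRZ26} H.~Frenkel, G.~Regaud, and M.~Zimmermann. The complexity of second-order HyperLTL. \emph{Log. Methods Comput. Sci.} 22(1), 2026. arXiv:2311.15675.

\bibitem[FS01]{FS01} A.~Finkel and Ph.~Schnoebelen. Well-structured transition systems everywhere! \emph{Theor. Comput. Sci.} 256, 2001.

\bibitem[GR71]{GR71} R.~L. Graham and B.~L. Rothschild. Ramsey's theorem for $n$-parameter sets. \emph{Trans. Amer. Math. Soc.} 159, 1971.

\bibitem[Hig52]{Hig52} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proc. London Math. Soc.} (3) 2, 1952.

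\bibitem[Kam68]{Kam68} J.~A.~W. Kamp. \emph{Tense Logic and the Theory of Linear Order}. PhD thesis, UCLA, 1968.

\bibitem[Mit26]{Mit26} B.~Mittal. Satisfiability of depth-one HyperLTL. arXiv:2612.18053, 2026.

\bibitem[PP04]{PP04} D.~Perrin and J.-\'E. Pin. \emph{Infinite Words: Automata, Semigroups, Logic and Games}. Elsevier, 2004.

\bibitem[PT18]{PT18} A.~Pommellet and T.~Touili. Model-checking HyperLTL for pushdown systems. In \emph{SPIN}, 2018.

\bibitem[Rev93]{Rev93} P.~Z. Revesz. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. \emph{Theor. Comput. Sci.} 116, 1993.

\bibitem[RZ00]{RZ00} N.~R. Reilly and S.~Zhang. Decomposition of the lattice of pseudovarieties of finite semigroups induced by bands. \emph{Algebra Universalis} 44, 2000.

\bibitem[RZ26]{RZ26} G.~Regaud and M.~Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.

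\bibitem[SS17]{SS17} S.~V. Sam and A.~Snowden. Gr\"obner methods for representations of combinatorial categories. \emph{J. Amer. Math. Soc.} 30, 2017.

\end{thebibliography}

\end{document}
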